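# A sharp threshold for the optimality of shrinkage and smoothing penalties on the modified Cholesky factor

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62H12, 62J07; secondary 62C20

*Keywords:* Bridge penalty; Covariance matrix estimation; Minimax rate; Modified Cholesky decomposition; Smoothing

**Abstract.** A covariance matrix of ordered variables can be regularized by shrinking the entries of its modified Cholesky factor and smoothing the subdiagonals. We determine when adding the two penalties gives the optimal rate. We consider $n\ge Cp$ Gaussian observations of dimension $p$, bounded eigenvalues, capped innovation variances, and a smooth factor with $s\le p^{2-c}$ nonzero entries. We assume that the optimal smoothing window lies between a power of $p$ and $\sqrt s$, and that the rates tend to zero. With an $\ell_q$ shrinkage penalty, $0<q\le1$, and squared second differences, the penalized likelihood estimator of the factor can be tuned to attain the minimax Frobenius rate if and only if $q\le6/7$. For larger $q$, we find the best rate over all tuning parameters, including data-dependent ones. The result is sharp up to constants in one regime and up to a logarithm in the other. Apart from logarithms, the usual $\ell_1$ penalty either loses the factor $(p^2/s)^{1/10}$ in squared error or gains nothing from smoothing. We obtain the corresponding threshold and rates for differences of any order raised to any power in $[1,2]$, and transfer the rates to the covariance and precision matrices.

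## 1. Introduction

The modified Cholesky decomposition (MCD) of Pourahmadi [1] represents a covariance matrix by regressing each variable on its predecessors. For longitudinal data, many of the coefficients are expected to vanish, and those at a common lag are expected to vary slowly in time. Huang et al. [2] used the first property through an $\ell_1$ penalty. Wu and Pourahmadi [3] used the second by smoothing the subdiagonals of the Cholesky factor. Tai [4] proposed to use both, by adding a squared second-difference penalty to the $\ell_1$ penalty.

Liang, Dai and Jin [5] studied the convergence of Tai's estimator. If the factor has $s$ nonzero entries, their bound on its squared Frobenius error is $s\log(p)/n$. This is also the bound of Lam and Fan [6] without smoothing. It therefore leaves open how much the second penalty gains, and whether the sum of the two penalties makes full use of the two structures. Dallakyan and Pourahmadi [7] proposed related penalties and proved convergence of their algorithm. Minimax results for sparse or bandable factors [8,9] do not use smoothness, and the sieve theory of Ding and Zhou [10] concerns a different estimator under decay in the lag.

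We answer both questions for a family of penalties, namely $\ell_q$ shrinkage with $0<q\le1$, plus $r$th differences raised to a power $\gamma\in[1,2]$. We work under assumptions A1–A3 below, which include Gaussian data and $n\ge Cp$, and with rates that tend to zero. The estimated factor can then be tuned to be minimax rate optimal if and only if

$$
q\le q_c:=\frac{\gamma(2r-1)}{2r\gamma-1}. \tag{1}
$$

For Tai's smoothing penalty, $q_c=6/7$. If $R$ bounds the Euclidean norm of the second differences, the best worst-case squared error of Tai's estimator has order

$$
\min\Big\{\Big(\frac sn\Big)^{4/5}R^{2/5}\Big(\frac{p^2}{s}\Big)^{1/10},\ \frac sn\Big\}. \tag{2}
$$

This is exact up to constants when the first term is the smaller, and up to a factor $\log p$ otherwise. Thus smoothing can improve on the bound of [5] by a power of $p$. The estimator nevertheless misses the minimax rate $\{s\log(p)/n\}^{4/5}R^{2/5}$ by another power of $p$, however it is tuned.

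The same penalties appear in regression as the fused lasso [11], the smooth-lasso [12] and the spline-lasso [13]. The sparsity inequalities of Hebiri and van de Geer [12] use the ordinary lasso level $\sqrt{\log(p)/n}$, and there the quadratic penalty helps by improving a restricted eigenvalue. The gain in (2) comes from a much lower level, at which the penalty does not dominate the noise. For additive models, Meier, van de Geer and Bühlmann [14, Remark 1] observed that a norm plus a squared roughness penalty appears to have theoretical drawbacks. Pathak and Ma [15] proved lower bounds for the optimally tuned lasso that are caused by an ill-conditioned design, whereas our design is well conditioned. To our knowledge, the threshold (1) and the rates above it are new.

Our proofs borrow three classical devices from analysis: Gagliardo–Nirenberg interpolation [16], a Calderón–Zygmund stopping time [17], and De Giorgi's idea of placing a cutoff where the energy is small.

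Throughout, an *array* is indexed by $\{(t,j):1\le j<t\le p\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for the inner product. A subscript restricts them to a set of entries. A *segment* is a set of consecutive entries of one subdiagonal. The operator $\nabla^r$ takes $r$th differences along subdiagonals, and the $r+1$ entries used by one difference form its *stencil*. A sum of differences over a segment includes only stencils contained in it. Positive constants $c,C$ may change between occurrences and do not depend on $n,p,s,R$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates them in examples. Section 5 concludes. The proofs are in the appendices.

## 2. Regularized estimation of the covariance matrix

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be observations with mean zero, and let $\mathbf S=n^{-1}\sum_i\boldsymbol y_i\boldsymbol y_i^\top$. Write $\boldsymbol x_t\in\mathbb R^n$ for the observations of variable $t$. The MCD is $\boldsymbol\Sigma^{-1}=\mathbf T^\top\mathbf D^{-1}\mathbf T$, where $\mathbf D=\operatorname{diag}(\sigma_t^2)$ and $\mathbf T$ is unit lower triangular with entries $-\phi_{tj}$. Put

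$$
v_t(\phi)=n^{-1}\Big\|\boldsymbol x_t-\sum_{j<t}\phi_{tj}\boldsymbol x_j\Big\|^2 .
$$

Fix an integer $r\ge1$ and exponents $q\in(0,1]$, $\gamma\in[1,2]$. For $\lambda_{sk},\lambda_{sm}\ge0$, consider

$$
\sum_{t=1}^p\Big\{\log\sigma_t^2+\frac{v_t(\phi)}{\sigma_t^2}\Big\}
+\lambda_{sk}\sum|\phi|^q+\lambda_{sm}\sum|\nabla^r\phi|^\gamma . \tag{3}
$$

Up to the scaling of the tuning parameters, the criterion of [4,5] is the case $(q,r,\gamma)=(1,2,2)$.

Unless stated otherwise, $(\hat{\mathbf T},\hat{\mathbf D})$ is any global minimizer of (3) subject to $0<\sigma_t^2\le H$, where $H$ is fixed. The corresponding covariance matrix is $\hat{\boldsymbol\Sigma}$. A minimizer exists when $\mathbf S$ is nonsingular. For Gaussian data with $n<p$, one can almost surely make $v_p(\phi)=0$, so (3) is unbounded below.

## 3. Theoretical results

Fix $h>1$ and $H\ge2h$. Let $\mathcal F=\mathcal F(s,R)$ consist of the covariance matrices with eigenvalues in $[1/h,h]$ whose array $\phi$ has at most $s$ nonzero entries and satisfies $\|\nabla^r\phi\|\le R$. Define

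$$
\beta=\frac{s}{nR^2},\qquad b_0=(\beta\log p)^{1/(2r+1)},\qquad
\rho_0=R^2b_0^{2r}=\frac{s\log p}{nb_0}.
$$

Limits are taken as $p\to\infty$, with $n,s,R$ depending on $p$. We assume the following.

**A1:** The observations are independent $N_p(\mathbf 0,\boldsymbol\Sigma_0)$ vectors, with $\boldsymbol\Sigma_0\in\mathcal F$.

**A2:** $n\ge C_*p$, where $C_*$ is a sufficiently large constant depending on $h$ and $H$.

**A3:** For a fixed $c_0>0$, we have $s\le p^{2-c_0}$ and $p^{c_0}\le b_0\le\sqrt s$.

Assumption A1 does not restrict the positions of the nonzero entries. Up to its constant, A2 is necessary for (3) to have a minimizer. In A3, $b_0$ is the optimal smoothing window. Its lower bound ensures that there is a polynomial gain to be made from smoothing. Its upper bound prevents the shortest subdiagonals, along which little averaging is possible, from dominating the error.

**Remark 1.** The bounds in [5,6] concern a local minimizer and assume $(s+p)\log(p)/n\to0$. They are $O_p(s\log(p)/n)$ for the squared error of the factor and $O_p((s+p)\log(p)/n)$ for that of the precision matrix. That assumption implies A2 and every condition below that a rate tends to zero.

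A standard application of Fano's inequality provides the benchmark.

**Proposition 1.** *Under A1–A3, if $\rho_0\to0$, then for all large $p$,*

$$
\inf_{\tilde{\mathbf T}}\sup_{\boldsymbol\Sigma_0\in\mathcal F}
\Pr\big(\|\tilde{\mathbf T}-\mathbf T_0\|^2\ge c\rho_0\big)\ge\tfrac12 ,
$$

*where the infimum is over all estimators. The same holds for estimating $\boldsymbol\Sigma_0$ or $\boldsymbol\Sigma_0^{-1}$, with $\rho_0+p/n$ in place of $\rho_0$.*

**Proof.** See Appendix B. □

The behaviour of (3) is governed by

$$
\nu=\frac{\gamma-q}{r\gamma},\qquad
\omega=q-1+\frac\nu2=\Big(1-\frac1{2r\gamma}\Big)(q-q_c).
$$

If $\omega\le0$, set $\rho=\rho_0$. If $\omega>0$, then $\gamma>1$ and $\kappa:=2\omega/\nu\in(0,1]$, and we set

$$
b_1=\Big\{\beta\Big(\frac{p^2}s\Big)^{\omega}\Big\}^{1/(2r+1)},\qquad
b_2=\beta^{1/(2r+1-\kappa)},\qquad
\rho=R^2\min(b_1,b_2)^{2r}. \tag{4}
$$

Let $\bar\rho=\rho\log p$ if $\omega>0$ and $b_2<b_1$, and let $\bar\rho=\rho$ otherwise. For Tai's estimator, $\omega=1/8$ and $\kappa=1$, so that (4) reduces to (2).

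**Theorem 1.** *Under A1–A3, there are deterministic tuning parameters, depending on $n,p,s,R$ and the fixed constants, such that uniformly over $\mathcal F$,*

$$
\|\hat{\mathbf T}-\mathbf T_0\|^2=O_p(\bar\rho).
$$

**Proof.** See Appendix B. □

When $q>q_c$, A3 implies $\rho/\rho_0\ge p^c$ for large $p$. The next theorem shows that this loss belongs to the estimator. The infimum is inside the probability, so the result covers cross-validation and even tuning that uses $\boldsymbol\Sigma_0$.

**Theorem 2.** *Let $q>q_c$, assume A1–A3, and suppose that $\rho\to0$. There is a sequence $\boldsymbol\Sigma_0\in\mathcal F$ for which*

$$
\lim_{\varepsilon\downarrow0}\limsup_{p\to\infty}
\Pr\Big(\inf_{\lambda_{sk},\lambda_{sm}\ge0}\|\hat{\mathbf T}-\mathbf T_0\|^2\le\varepsilon\rho\Big)=0 .
$$

*For $q=1$, the conclusion also holds in each of the following cases.*

*(i) The infimum includes all local minimizers of (3), with or without the cap $H$.*

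*(ii) Each term $\lambda_{sk}|\phi_{tj}|$ is replaced by $\lambda_{sk}^2\Phi(|\phi_{tj}|/\lambda_{sk})$, where $\Phi$ is a fixed nondecreasing concave function with $0\le\Phi(x)\le x$ and $\Phi(1)>0$.*

**Proof.** See Appendix B. □

Part (i) covers the local minimizer considered in [5]. Part (ii) shows that SCAD [18] and MCP [19], with a fixed shape parameter, do not remove the loss.

**Theorem 3.** *Under A1–A3, if $\bar\rho\to0$, Theorems 1 and 2 hold for $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|^2$ and for $\|\hat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma_0^{-1}\|^2$, with $p/n$ added to $\bar\rho$ and $\rho$.*

**Proof.** See Appendix B. □

Proposition 1 and Theorems 1 and 2 together give the classification.

**Corollary 1.** *Under A1–A3, if $\rho\to0$, some choice of tuning parameters makes $\hat{\mathbf T}$ minimax rate optimal over $\mathcal F$ if and only if $q\le q_c$. Among the convex penalties in (3), which have $q=1$, this happens exactly when $\gamma=1$.*

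An informal calculation explains the threshold. In the units of Appendix B, consider a spurious bump of height $a<1$ whose length is a fraction $x$ of the smoothing window. Per entry, it costs $a^q$ in shrinkage and $(a/x^r)^\gamma$ in smoothing. These costs balance at $x=a^\nu$. By following noise of level $\delta$, the bump gains $\delta ax^{-1/2}=\delta a^{-\omega}a^q$. If $\omega\le0$ and $\delta$ is small, no such bump is profitable. If $\omega>0$, sufficiently small bumps are profitable as long as their length is at least one entry, and they spread over order $p^2$ null coefficients.

**Remark 2.** The tuning parameters in Theorem 1 have the form

$$
\lambda_{sk}=\tau^{2-q},\qquad \lambda_{sm}=\tau^{2-\gamma}b^{r\gamma},\qquad \tau=Rs^{-1/2}b^r. \tag{5}
$$

If $n\ge3C_*p$, the rate can be attained without knowing $s$ and $R$. On half of the sample, fit (3) for all powers of two $b\in[1,p^2]$ and $\tau\sqrt n\in[1/p,p]$. Halving $n$ and increasing $\tau$ by a factor at most two change only constants in the proof of Theorem 1. Hence one of these $O(\log^2p)$ fits has squared error $O_p(\bar\rho)$. Select the fit with the smallest profile loss $L$, defined in Appendix A, on the other half. By Lemma 1 and a union bound, its squared error is $O_p(\bar\rho+\log\log(p)/n)=O_p(\bar\rho)$.

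## 4. Numerical illustrations

The entries below are calculated from the theorems. Table 1 gives the exponent $2r\max(\omega,0)/(2r+1)$ of $p^2/s$ in the loss relative to the minimax rate. For $\omega>0$, it refers to the regime $b_1\le b_2$.

**Table 1.** Thresholds and loss exponents.

| Penalty | $q$ | $r$ | $\gamma$ | $q_c$ | Exponent |
|---|---|---|---|---|---|
| Tai's penalty | 1 | 2 | 2 | 6/7 | 1/10 |
| Smooth-lasso | 1 | 1 | 2 | 2/3 | 1/6 |
| Bridge with squared second differences | 0.9 | 2 | 2 | 6/7 | 3/100 |
| Bridge with squared second differences | 6/7 | 2 | 2 | 6/7 | 0 |
| Lasso with absolute differences | 1 | any | 1 | 1 | 0 |

Table 2 takes $r=\gamma=2$ and $n=p^2$. Its first class contains first-order autoregressions with a smoothly varying coefficient, and its second allows order $\sqrt p$ long nonzero subdiagonals. In the first case, the term $p/n$ dominates the error of $\hat{\boldsymbol\Sigma}$. In the second, the displayed rates also hold for $\hat{\boldsymbol\Sigma}$ and its inverse.

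**Table 2.** Orders of the squared error of the Cholesky factor.

| $s$ | $R^2$ | Bound of [5] | Best tuning, $q=1$ | Best tuning, $q\le6/7$ |
|---|---|---|---|---|
| $p$ | $p^{-3}$ | $p^{-1}\log p$ | $p^{-13/10}$ | $p^{-7/5}(\log p)^{4/5}$ |
| $p^{3/2}$ | $p^{-7/4}$ | $p^{-1/2}\log p$ | $p^{-7/10}$ | $p^{-3/4}(\log p)^{4/5}$ |

## 5. Conclusion and discussion

Under A1–A3, smoothing a sparse Cholesky factor can improve the rate of convergence by a power of the dimension, but $\ell_1$ shrinkage with quadratic smoothing obtains only part of this gain. The full gain is recovered by lowering the shrinkage exponent to $q_c$, or by replacing squared differences with absolute differences. The second change keeps the penalty convex.

Some questions remain. For $q<1$, our results concern global minimizers of a nonconvex criterion, and we have not analysed an algorithm. When $q>q_c$ and $b_2<b_1$, our bounds differ by a logarithm. For $n<p$, the criterion must be modified, and we do not know whether the same threshold applies.

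## Appendix A. Auxiliary lemmas

Minimizing the first sum in (3) over the variances gives $L(\phi)=\sum_tf(v_t(\phi))$. Here $f(v)=1+\log v$ for $v\le H$, and $f(v)=\log H+v/H$ for $v>H$. Define

$$
\boldsymbol e_t=\boldsymbol x_t-\sum_{j<t}\phi_{0,tj}\boldsymbol x_j,\qquad
\zeta_{tj}=\frac{2\boldsymbol e_t^\top\boldsymbol x_j}{\|\boldsymbol e_t\|^2}.
$$

The vector $\boldsymbol e_t\sim N(\mathbf 0,\sigma_{0t}^2\mathbf I_n)$ is independent of $\boldsymbol x_1,\dots,\boldsymbol x_{t-1}$. Obtain $\tilde\zeta$ from $\zeta$ by setting row $t$ to zero if $\|\boldsymbol e_t\|^2<n\sigma_{0t}^2/2$, or if the leading $(t-1)\times(t-1)$ block of $\mathbf S$ has operator norm above $2h$. For a segment $I$, put

$$
W_I=(n/|I|)^{1/2}\max_J\Big|\sum_J\tilde\zeta\Big|,
$$

where $J$ ranges over the initial subsegments of $I$.

**Lemma 1.** *Assume A1 and A2. For every fixed array $u$, segment $I$ and $x>0$,*

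$$
\Pr\big(\sqrt n\,|\langle\tilde\zeta,u\rangle|>x\|u\|\big)\le2e^{-cx^2},\qquad
\Pr(W_I>x)\le2e^{-cx^2}. \tag{A.1}
$$

*There is an event $\mathcal E$, whose probability tends to one uniformly over $\mathcal F$, on which $\tilde\zeta=\zeta$, $\max_IW_I\le C\sqrt{\log p}$, and*

$$
c\|\Delta\|^2\le L(\phi_0+\Delta)-L(\phi_0)+\langle\zeta,\Delta\rangle\le C\|\Delta\|^2
\quad\text{for all }\Delta. \tag{A.2}
$$

*Moreover, there is $c_1>0$ such that, on $\mathcal E$, $L$ is convex and all $v_t<H$ on the set $\mathcal C$ where every row of $\phi-\phi_0$ has norm less than $c_1$.*

**Proof.** Given the preceding variables, the contribution of row $t$ to $\langle\tilde\zeta,u\rangle$ is symmetric. Its absolute value is at most $C|Z|\,\|u_t\|/\sqrt n$, where $Z$ is standard normal and $u_t$ is row $t$ of $u$. These contributions are therefore conditionally sub-Gaussian martingale differences, and the exponential maximal inequality gives (A.1). A union bound over at most $p^3$ segments controls $\max_IW_I$.

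Let $\eta=(32h^5H)^{-1/2}$. The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [20]. By A2, we may therefore include in $\mathcal E$ the event

$$
\|\boldsymbol\Sigma_0^{-1/2}\mathbf S\boldsymbol\Sigma_0^{-1/2}-\mathbf I\|_{op}\le\eta .
$$

On it, $\tilde\zeta=\zeta$, $v_t(\phi)\ge1/(2h)$ for every $\phi$, and $v_t^0:=v_t(\phi_0)\le(1+\eta)h<H$. Writing rows as vectors of length $p$, we have

$$
v_t(\phi_0+\Delta)=v_t^0-2\xi_t+Q_t,\qquad
\xi_t=\mathbf T_{0t}\mathbf S\Delta_t^\top,\quad Q_t=\Delta_t\mathbf S\Delta_t^\top .
$$

Since $\mathbf T_{0t}\boldsymbol\Sigma_0\Delta_t^\top=0$,

$$
|\xi_t|\le\eta h\|\Delta_t\|,\qquad \|\Delta_t\|^2/(2h)\le Q_t\le2h\|\Delta_t\|^2. \tag{A.3}
$$

Replace $f$ below $1/(2h)$ by its tangent line. The resulting function is concave, and its derivative is $4h^2$-Lipschitz and at least $1/H$. Hence

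$$
\frac{Q_t}H-8h^2\xi_t^2\le f(v_t^0-2\xi_t+Q_t)-f(v_t^0)+\frac{2\xi_t}{v_t^0}\le2hQ_t .
$$

The left side is at least $\|\Delta_t\|^2/(4hH)$. Summing over $t$ proves (A.2).

For small $c_1$, (A.3) gives $v_t<H$ on $\mathcal C$. There the smallest eigenvalue of the Hessian of $\log v_t$ is at least $1/(hH)-16h^4(\eta+2c_1)^2$, which is positive. □

For a segment $I$ of length $m$, define

$$
M_I(u)=\Big(\frac1m\sum_I|u|^q\Big)^{1/q}+m^r\Big(\frac1m\sum_I|\nabla^ru|^\gamma\Big)^{1/\gamma}.
$$

**Lemma 2.** *For $0\le j<r$, $\max_I|\nabla^ju|\le Cm^{-j}M_I(u)$. If $\chi:I\to[0,1]$ is monotone, then*

$$
|\langle\tilde\zeta,\chi u\rangle_I|\le CW_I(m/n)^{1/2}M_I(u).
$$

**Proof.** The first claim is immediate for $m\le r$. Otherwise let $\Pi$ be the polynomial of degree less than $r$ that agrees with $u$ at the first $r$ entries. Repeated summation gives

$$
m^j\max_I|\nabla^j(u-\Pi)|\le m^{r-1}\sum_I|\nabla^ru|\le M_I(u).
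$$

Also, $m^j\max_I|\nabla^j\Pi|\le C(m^{-1}\sum_I|\Pi|^q)^{1/q}$ uniformly in $m>r$. To see this, rescale $I$ to a grid in $[0,1]$. On the compact unit sphere of the polynomial space, derivatives are bounded. The Riemann sums of $|\Pi|^q$ are positive and continuous there, and converge uniformly to a positive integral. The quasi-triangle inequality now gives the first claim.

It follows that $\max_I|\chi u|+\sum_I|\nabla(\chi u)|\le CM_I(u)$. For $r=1$, this also uses $\sum_I|\nabla u|\le M_I(u)$. Summation by parts proves the second claim. □

**Lemma 3.** *If the eigenvalues of $\boldsymbol\Sigma$ and $\boldsymbol\Sigma_0$ lie in a fixed compact subset of $(0,\infty)$, then*

$$
\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|^2\asymp\|\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma_0^{-1}\|^2\asymp\|\mathbf T-\mathbf T_0\|^2+\|\mathbf D-\mathbf D_0\|^2 .
$$

**Proof.** With $\Delta=\phi-\phi_0$,

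$$
\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_0)-\log\det(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_0)-p
=\sum_t\Big(\frac{\sigma_{0t}^2}{\sigma_t^2}-1-\log\frac{\sigma_{0t}^2}{\sigma_t^2}+\frac{\Delta_t\boldsymbol\Sigma_0\Delta_t^\top}{\sigma_t^2}\Big).
$$

Innovation variances lie between the extreme eigenvalues. Apply $x-1-\log x\asymp(x-1)^2$, valid on compact subsets of $(0,\infty)$, to both sides. □

## Appendix B. Proofs of the main results

We work on $\mathcal E$ and take $p$ large. Given $b\ge1$, let $\tau=Rs^{-1/2}b^r$, and put

$$
u_0=\phi_0/\tau,\quad \hat u=\hat\phi/\tau,\quad d=\hat u-u_0,\quad z=\zeta/\tau,\quad
\delta=(n\tau^2b)^{-1/2}=(\beta b^{-2r-1})^{1/2}.
$$

Then $\|\hat{\mathbf T}-\mathbf T_0\|^2=R^2b^{2r}\|d\|^2/s$. The penalty in (3), divided by $\tau^2$, is

$$
P(u)=\lambda\sum|u|^q+\mu\sum|b^r\nabla^ru|^\gamma,\qquad
\lambda=\lambda_{sk}\tau^{q-2},\quad\mu=\lambda_{sm}\tau^{\gamma-2}b^{-r\gamma}.
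$$

By minimality and (A.2), every competing array $\tilde u$ satisfies

$$
c\|d\|^2+P(\hat u)\le C\|\tilde u-u_0\|^2+P(\tilde u)+\langle z,\hat u-\tilde u\rangle. \tag{B.1}
$$

For monotone $\chi:I\to[0,1]$, Lemma 2 becomes

$$
|\langle z,\chi u\rangle_I|\le C\delta W_I(b|I|)^{1/2}M_I(u). \tag{B.2}
$$

### Proof of Theorem 1

Let $b\ge b_0$ be a power of two, to be chosen below. Use the tuning (5), so that $\lambda=\mu=1$. We show that $\|d\|^2=O_p(s)$. Write $\delta_*=\delta\sqrt{\log p}$ and

$$
P_I=\sum_I|d|^q+\sum_I|b^r\nabla^rd|^\gamma .
$$

For a union $F$ of specified disjoint segments, $P_F$ is the sum of their $P_I$.

*Step 1: a comparison inequality.* Let $\chi$ be an array with values in $[0,1]$ that vanishes on $F$, and take $\tilde u=u_0+\chi d$. Let $\Gamma$ be the sum of $|b^r\nabla^r(\chi d)|^\gamma$ over the stencils on which $\chi$ is not identically one.

By subadditivity of $|\cdot|^q$, the shrinkage part of $P(\tilde u)-P(\hat u)$ is at most

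$$
-\sum_F|d|^q+2\sum_{u_0\ne0}|d|^q .
$$

The last term is at most $\varepsilon\|d\|^2+C_\varepsilon s$ for any $\varepsilon>0$.

A stencil on which $\chi\equiv1$ contributes no change to the smoothing part. On the other stencils, we use $|x+y|^\gamma\le2|x|^\gamma+2|y|^\gamma$ to bound the new term from above and, within the segments of $F$, the old term from below. The total change is at most

$$
-\tfrac12\sum_F|b^r\nabla^rd|^\gamma+2\Gamma+3\sum|b^r\nabla^ru_0|^\gamma .
$$

At most $(r+1)s$ differences of $u_0$ are nonzero, and $\|b^r\nabla^ru_0\|^2\le s$. The last sum is thus at most $(r+2)s$, and (B.1) gives

$$
c\|d\|^2+\tfrac12P_F\le Cs+C\|\chi d\|^2+2\Gamma+\langle z,(1-\chi)d\rangle. \tag{B.3}
$$

*Step 2: a stopping time.* Call a subdiagonal *short* if its length is less than $b$. Cut every other subdiagonal into blocks with lengths in $[b,2b]$, which form generation 0. Repeated halving gives generations $k\le\log_2b$, with lengths in $[2^{-k}b,2^{1-k}b]$.

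Suppose that $\nu>0$. Fix $\theta\in(0,1]$ and put $a_k=2^{-k/\nu}$. A block $I$ of generation $k$ is *stopped* if $P_I>\theta|I|a_k^q$ and no ancestor is stopped. It is *light* if neither it nor an ancestor is stopped. If $\nu=0$, that is, $q=\gamma=1$, we stop every block of generation 0. Let $F_k$ consist of the short subdiagonals and the stopped blocks of generations at most $k$.

For a short subdiagonal $I$, (B.2) and $x^{1/\gamma}\le x^{1/2}+x$ give

$$
|\langle z,d\rangle_I|\le C\delta_*\{b^{1/2}\|d\|_I+(bP_I)^{1/2}+P_I\}.
$$

There are fewer than $b$ of these, and $\delta_*^2b^2=b_0^{2r+1}/b^{2r-1}\le b_0^2\le s$.

For a stopped block of generation 0, we have $(P_I/|I|)^{1/\gamma}\le P_I/(\theta|I|)$. Together with $|d|\le|d|^q+d^2$, this gives $|I|M_I(d)\le C\theta^{-1}(P_I+\|d\|_I^2)$. Thus, for any $\varepsilon>0$,

$$
|\langle z,d\rangle_{F_0}|\le(\varepsilon+C\delta_*/\theta)(\|d\|^2+P_{F_0})+Cs/\varepsilon. \tag{B.4}
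$$

Now let $I$ be a light block of generation $k$, or a stopped block of generation $k\ge1$. In the second case its parent is light, so in both cases $P_I\le C|I|a_k^q$. Since $2^{-kr}a_k^{q/\gamma}=a_k$, we get $M_I(d)\le Ca_k$. Lemma 2 and (B.2) yield, for monotone $\chi$,

$$
\max_I|d|\le Ca_k,\qquad
|\langle z,(1-\chi)d\rangle_I|\le C|I|a_k^qV_I,\qquad V_I:=\delta W_Ia_k^{-\omega}. \tag{B.5}
$$

*Step 3: the cases $\omega\le0$, and $\omega>0$ with $b_2<b_1$.* Let $\theta=1$, and let $A$ be a large constant. Take for $b$ the smallest power of two above $Ab_0$ in the first case, and above $A(\beta\log p)^{1/(2r+1-\kappa)}$ in the second. Then $\delta_*\le1/A$. If $\nu>0$, also $\delta_*a_k^{-\omega}\le1/A$ in every generation.

By (B.5), a stopped block of positive generation has $|\langle z,d\rangle_I|\le CP_I/A$. At each entry of a light block of the last generation $k=\log_2b$,

$$
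|zd|\le C\delta_*b^{1/2}a_k^{1-q}|d|^q=C\delta_*a_k^{-\omega}|d|^q\le C|d|^q/A .
$$

These blocks and $F_0$ partition the array. Apply (B.3) to this partition with $\chi=0$, and use (B.4). Taking $\varepsilon$ small and $A$ large gives $\|d\|^2\le Cs$. Since $R^2b^{2r}\le C\bar\rho$, these cases are proved.

*Step 4: cutoffs in the case $\omega>0$, $b_1\le b_2$.* Here the competitor must retain the small spurious bumps of $\hat u$. Let $b$ be the smallest power of two above $b_1$, and put $\alpha=\sqrt s/p$. Then $b\ge b_0$, $\delta\le\alpha^\omega$ and $\delta_*\to0$. The condition $b_1\le b_2$ is equivalent to $b_1\alpha^\nu\ge1$.

Fix $\iota\in(0,1/2)$, and let $K$ be the largest integer with $2^K\le\iota\alpha^{-\nu}/(4r)$. Then $a_K\asymp\alpha$, and blocks of generations at most $K$ have length at least $4r/\iota$.

Fix $0\le k\le K$. A *transition block* is a light block of generation $k$ that is adjacent to $F_k$ along its subdiagonal. Set $\chi=0$ on $F_k$ and on transition blocks that touch $F_k$ at both ends. Set $\chi=1$ on the light blocks of generation $k$ that are not transition blocks.

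In each remaining transition block $I$, the pigeonhole principle gives a subsegment $J$ with $|J|=\lfloor\iota|I|\rfloor$ and $P_J\le2\iota P_I$. Let $\chi$ be zero between $F_k$ and $J$, rise monotonically across $J$, and equal one beyond $J$. By sampling a fixed smooth step function, we can make $\chi$ equal to its adjacent outside values on the first and last $r$ entries of $J$, with $|\nabla^j\chi|\le C|J|^{-j}$ for $j\le r$.

Only stencils inside these segments $J$ contribute to $\Gamma$. The discrete Leibniz rule and Lemma 2 give

$$
\begin{aligned}
\sum_J|b^r\nabla^r(\chi d)|^\gamma
&\le CP_J+C|J|(b/|J|)^{r\gamma}(P_J/|J|)^{\gamma/q}\\
&\le C\big(\iota+\iota^{-r\gamma}\theta^{\gamma/q-1}\big)\,\theta|I|a_k^q ,
\end{aligned}
$$

where $C$ does not depend on $\iota$ or $\theta$. The second line uses $P_J/|J|\le4\theta a_k^q$ and $2^{kr\gamma}=a_k^{q-\gamma}$.

Each transition block $I$ adjoins a stopped block $I'$ of generation at most $k$, for which $P_{I'}\ge\theta|I|a_k^q/2$. Each stopped block has at most two neighbours. Therefore

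$$
\sum_{I\text{ transition}}\theta|I|a_k^q\le4P_{F_k}. \tag{B.6}
$$

Since $\gamma>q$, choosing first $\iota$ and then $\theta$ small gives $2\Gamma\le P_{F_k}/8$.

The array $1-\chi$ is supported on $F_k$ and the transition blocks. We bound the noise term in (B.3) by (B.4) on $F_0$ and by (B.5) elsewhere. By the stopping rule and (B.6), blocks with $V_I\le\varepsilon$ contribute at most $C\varepsilon P_{F_k}/\theta$. The other blocks contribute at most $CB_k$, where

$$
B_k=\sum_{l\le k}\ \sum_{I\text{ of generation }l}|I|a_l^qV_I\mathbf 1\{V_I>\varepsilon\}.
$$

This sum runs over all blocks, so it does not depend on the stopping rule. Let $U_k$ be the sum of $d^2$ outside $F_k$. For a small fixed $\varepsilon$, (B.3) now gives

$$
\|d\|^2+P_{F_k}\le C(s+U_k+B_k),\qquad0\le k\le K. \tag{B.7}
$$

*Step 5: iteration over generations.* By (B.5), $U_K\le Cp^2a_K^2\le Cs$. For $1\le k\le K$, (B.5), the stopping rule and (B.7) give

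$$
U_{k-1}-U_k\le Ca_k^{2-q}P_{F_k}\le Ca_k^{2-q}(s+U_k+B_k).
$$

The product $\prod_{k\ge1}(1+Ca_k^{2-q})$ is finite. Iterating from $K$ down to 1, and then using (B.7) with $k=0$, we obtain

$$
\|d\|^2\le Cs+C\sum_{k=0}^Ka_k^{2-q}B_k. \tag{B.8}
$$

For a block of generation $l$, (A.1) and $\delta\le\alpha^\omega$ imply

$$
E\big[V_I\mathbf 1\{V_I>\varepsilon\}\big]\le C\,EV_I^{3/\omega}\le C(\alpha/a_l)^3 .
$$

Hence $EB_k\le Cp^2\alpha^3a_k^{q-3}$. The sum in (B.8) has expectation at most $Cp^2\alpha^3/a_K\le Cs$, and Markov's inequality completes the proof. □

### Proof of Theorem 2

*Step 1: the true matrix.* Again let $\alpha=\sqrt s/p$. For a constant $A\ge1$, fixed in Step 4, put

$$
b=\min\{A^{-2/(2r+1)}b_1,\ A^{-2/(2r+1-\kappa)}b_2\},\qquad a=\max(\alpha,b^{-1/\nu}).
$$

Then $\delta=Aa^\omega$, and $s\tau^2$ lies between $\rho$ and a positive multiple of $\rho$ depending on $A$. By A3, $b\to\infty$ and $\delta\sqrt{\log p}\to0$. Moreover, $b_1\le p\alpha^{1-2\omega/(2r+1)}$ and $b_2\le s^{3/4}$, so $b=o(\min(s,p))$. The constants $c,C$ below do not depend on $A$ or $\varepsilon$.

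Let $\ell=\min(s,p)/5$. Since $s/\ell^2\to0$, there are disjoint sets $G_1,G_2$, each consisting of $\lfloor s/(2\ell)\rfloor$ whole subdiagonals with lengths in $[\ell/2,\ell]$. Each has between $s/8$ and $s/2$ entries. Let $G_3$ consist of the subdiagonals with lengths in $[p/4,p/2]$. It has $N\asymp p^2$ entries, all satisfying $j\le p/2<t$.

Put $B=\lceil b\rceil$. Let $u_0=1$ on $G_1$, let $u_0(i)=\pi^{-r}\sin(\pi i/B)$ along each subdiagonal of $G_2$, and let $u_0=0$ elsewhere. Take $\phi_0=\tau u_0$ and $\mathbf D_0=\mathbf I$. Then $\|\nabla^r\phi_0\|^2\le s\tau^2b^{-2r}=R^2$ and $\|\phi_0\|^2\le\rho\to0$. Thus $\boldsymbol\Sigma_0\in\mathcal F$.

Fix a small $\varepsilon>0$, and suppose that for some $\lambda,\mu\ge0$ a minimizer satisfies

$$
\|d\|^2\le\varepsilon^2s. \tag{B.9}
$$

We show that this has probability at most $C\varepsilon+o(1)$, which proves the theorem. None of the auxiliary events below depends on $\lambda$ or $\mu$.

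*Step 2: $\lambda\le C$.* Use $\tilde u=\hat u-\mathbf 1_{G_1}$ in (B.1). The smoothing penalty does not change. By (A.1), $\langle z,\mathbf 1_{G_1}\rangle=O_p(\delta\sqrt{bs})=o_p(s)$. Hence, with probability tending to one,

$$
Cs\ge\lambda\sum_{G_1}(|1+d|^q-|d|^q)\ge\lambda\sum_{G_1}(1-2|d|^q)\ge\lambda s(1/8-2\varepsilon^q).
$$

*Step 3: $\mu\le C$.* Let $X=(s^{-1}\sum_{G_2}|b^r\nabla^r\hat u|^\gamma)^{1/\gamma}$, and let $\nabla_B$ denote differences with step $B$. On $G_2$ we have $\nabla_B^ru_0=(-2)^ru_0$. Since $B=o(\ell)$,

$$
CsX\ge B^r\sum_{G_2}|\nabla^r\hat u|\ge\sum_{G_2}|\nabla_B^r\hat u|\ge cs-2^r\sum_{G_2}|d|\ge(c-2^r\varepsilon)s .
$$

Thus $X\ge c$. Now let $\tilde u$ be zero on $G_2$ and equal to $\hat u$ elsewhere. Split $G_2$ into segments with lengths in $[B,2B]$. By (B.1), (B.2) and Jensen's inequality,

$$
\mu sX^\gamma\le Cs+C\delta\sqrt{\log p}\;s(1+X).
$$

It follows that $\mu\le C$.

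*Step 4: the estimate is rough on $G_3$.* Put $m_*=ba^\nu\in[1,b]$ and $m=\lceil m_*\rceil$. We will use

$$
\delta(b/m_*)^{1/2}a=Aa^q,\qquad(b/m_*)^{r\gamma}a^\gamma=a^q,\qquad s\le CNa^2\le CNa^q. \tag{B.10}
$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. Place at least $N/(2m)$ disjoint segments $I$ of length $m$ in $G_3$. Let $\psi_I$ have entries $\psi(i/(m+1))$, $1\le i\le m$, on $I$, and zero elsewhere. Define

$$
g=a\sum_I\operatorname{sign}(\langle\zeta,\psi_I\rangle)\psi_I,\qquad Z=\sum_I|\langle\zeta,\psi_I\rangle| .
$$

Then $|g|\le a$ and $|\nabla^rg|\le Cam_*^{-r}$.

Condition on $\boldsymbol x_j$ for $j\le p/2$. With probability tending to one, all their squared norms lie in $[n/(2h),2hn]$. The rows of $\zeta$ within $G_3$ are then conditionally independent and symmetric, with $E|\zeta_{tj}|\ge c/\sqrt n$ and $E\zeta_{tj}^2\le C/n$.

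The Khintchine and Jensen inequalities give $EZ\ge cN/\sqrt{mn}$. Resampling one row changes $Z$ by a quantity with second moment at most $Cp^2/n$. The Efron–Stein inequality therefore gives $\operatorname{var}Z\le Cp^3/n$. As $m=o(p)$, Chebyshev's inequality and (B.10) show that, with probability tending to one,

$$
\langle z,g\rangle=aZ/\tau\ge cANa^q .
$$

Let $w=\hat u\mathbf 1_{G_3}=d\mathbf 1_{G_3}$, and put

$$
Y=a^{-1}m_*^r\Big(N^{-1}\sum|\nabla^rw|^\gamma\Big)^{1/\gamma}.
$$

The smoothing penalty of $w$ equals $\mu Na^qY^\gamma$. Use $\tilde u=\hat u+g$ in (B.1) and divide by $Na^q$. Subadditivity, Minkowski's inequality and Steps 2 and 3 give

$$
cA\le C+\lambda+\mu\{(Y+C)^\gamma-Y^\gamma\}\le C+C\mu Y^{\gamma-1}.
$$

Since $\mu\le C$ and $\gamma>1$, we can fix $A$ so large that this forces

$$
\mu Y^{\gamma-1}\ge cA\quad\text{and}\quad Y\ge1. \tag{B.11}
$$

*Step 5: this roughness is incompatible with a small error.* Partition $G_3$ into segments with lengths in $[m',2m')$, where $m'=\lceil\varepsilon m_*\rceil$. Let $\gamma'=\gamma/(\gamma-1)\ge2$ and

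$$
\bar W=\Big(N^{-1}\sum_I|I|W_I^{\gamma'}\Big)^{1/\gamma'}.
$$

By (A.1), $E\bar W^2\le C$. If $m'=1$, the segments contain no stencils, and otherwise $m'\le2\varepsilon m_*$. Also, (B.9) gives $\|w\|/\sqrt N\le C\varepsilon a$. In both cases, (B.2), (B.10) and Hölder's inequality yield

$$
|\langle z,w\rangle|\le CANa^q\,\bar W\varepsilon^{-1/2}(\varepsilon+\varepsilon^rY).
$$

Taking $\tilde u=\hat u-w$ in (B.1) gives $\mu Na^qY^\gamma\le C\varepsilon^2s+\langle z,w\rangle$. Divide by $ANa^qY$ and use (B.11) to obtain

$$
c\le C\varepsilon^2+C\bar W\varepsilon^{1/2}.
$$

For small $\varepsilon$, this requires $\bar W\ge c\varepsilon^{-1/2}$, which has probability at most $C\varepsilon$. This proves the main assertion.

*Step 6: the extensions.* For (i), the variances at a local minimizer are optimal for its $\hat\phi$, so $\hat\phi$ locally minimizes the profile criterion. Under (B.9), it lies in the convex set $\mathcal C$ of Lemma 1. On $\mathcal C$ the cap is inactive and the penalized profile criterion is convex. Hence (B.1) holds for all competitors in $\mathcal C$.

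In the original units, the competitors in Steps 2, 3 and 5 are within $C\sqrt\rho$ of $\phi_0$. In Step 4, each row of $\tau g$ has squared norm at most $pa^2\tau^2\le p/(nb)\to0$. All four competitors therefore lie in $\mathcal C$, and the proof applies.

For (ii), the rescaled shrinkage function is $\lambda^2\Phi(|x|/\lambda)$, interpreted as zero when $\lambda=0$. It is nonnegative, subadditive and at most $\lambda|x|$, which is all that Steps 3–5 use. If $\lambda\ge1$, concavity shows that its value at one is at least $\lambda\Phi(1)$. Step 2 then gives $\lambda\{\Phi(1)/8-2\varepsilon\}\le C$, as required. □

### Proof of Theorem 3

Let $\Delta=\hat\phi-\phi_0$. We have $\hat\sigma_t^2=\min\{H,v_t(\hat\phi)\}\in[1/(2h),H]$. By (A.3),

$$
|\hat\sigma_t^2-v_t^0|\le\min(H,2|\xi_t|+Q_t)\le C\|\Delta_t\|.
$$

The variables $nv_t^0/\sigma_{0t}^2$ are independent $\chi_n^2$ variables. Hence $\sum_t(v_t^0-\sigma_{0t}^2)^2\asymp p/n$ with probability tending to one. On this event, simultaneously for all tuning parameters,

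$$
\|\Delta\|^2+\|\hat{\mathbf D}-\mathbf D_0\|^2\asymp\|\Delta\|^2+p/n. \tag{B.12}
$$

For the upper bound, the singular values of $\mathbf T_0$ lie in $[1/h,h]$, and $\|\Delta\|=o_p(1)$ by Theorem 1. Thus Lemma 3 applies to $\hat{\boldsymbol\Sigma}$, and (B.12) gives the result.

For the lower bound, consider either matrix error. If its norm exceeds $1/(2h)$, its square is at least $c(\rho+p/n)$. Otherwise the eigenvalues of $\hat{\boldsymbol\Sigma}$ lie in $[1/(2h),2h]$, so $\hat\sigma_t^2\le H$ even without the cap. Lemma 3, (B.12) and Theorem 2 then apply. □

### Proof of Proposition 1

Use the bumps $\psi_I$ on $G_3$ from the proof of Theorem 2, now with $m=\lceil b_0\rceil$. There are $M\asymp p^2/m$ of them. Let $k=\lfloor s/m\rfloor$. The sparse Varshamov–Gilbert bound [21, Lemma 4.10] provides a family of $k$-subsets of the bumps with pairwise symmetric differences at least $k/2$. Its log-cardinality is at least $ck\log(M/k)\ge ck\log p$.

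For each subset $\mathcal J$, take $\mathbf D=\mathbf I$ and

$$
\phi_{\mathcal J}=\varepsilon Rs^{-1/2}m^r\sum_{I\in\mathcal J}\psi_I .
$$

For small fixed $\varepsilon$, these parameters belong to $\mathcal F$, since $\|\nabla^r\phi_{\mathcal J}\|\le C\varepsilon R$ and $\|\phi_{\mathcal J}\|^2\le C\varepsilon^2\rho_0\to0$. Their squared distances are at least $c\varepsilon^2\rho_0$. By the identity in the proof of Lemma 3, the Kullback–Leibler divergences between the sample distributions are at most

$$
Cn\varepsilon^2\rho_0\le C\varepsilon^2k\log p .
$$

Fano's inequality proves the first claim, and Lemma 3 transfers it to the covariance and precision matrices.

For the term $p/n$, use diagonal matrices with entries $1\pm\varepsilon/\sqrt n$. There are $e^{cp}$ of them with squared separation at least $c\varepsilon^2p/n$ and divergences at most $C\varepsilon^2p$. Fano's inequality applies again, and we take the larger of the two bounds. □
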